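# The Spectrum of a Posterior Draw of a Bayesian Transfer Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process dynamic mode decomposition treats the Koopman operator as a random variable, but its spectral analysis uses the posterior mean. We determine the spectrum of the random operator itself. For arbitrary data, we derive an explicit eigenvalue density and a sharp criterion for when a draw reproduces the eigenvalues of the mean. For a compact Koopman operator learned from $N$ transitions with $M\sim\alpha N$ pseudo-inputs, the mean is spectrally consistent but the draws are not. Their spectrum converges to the true spectrum together with a disk of radius $\tau\sqrt\alpha$, where $\tau$ is the ratio of the backward and forward residual standard deviations. The disk carries a spherical law that does not otherwise depend on the dynamics or the kernel. It also inflates the posterior variance of each simple real eigenvalue outside it by an explicit factor. Draws are therefore spectrally consistent if and only if $M=o(N)$. A trace-class base kernel removes this restriction without changing the posterior mean.

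## 1 Introduction

The eigenvalues of a transfer operator encode the relaxation times and frequencies of a dynamical system. When the operator is learned from data, these numbers need error bars. A Bayesian model appears to supply them at little cost: draw operators from the posterior, diagonalize them, and report the spread.

Boshoff, Klus, and Peitz [1] construct such a model, called Gaussian process dynamic mode decomposition (GP-DMD). They combine a Gaussian process prior on the embedded Perron–Frobenius operator with an inverse-Wishart process prior on its output covariance. Their eigenpairs, however, are held at the posterior mean. We ask where the eigenvalues of a posterior *draw* lie, and whether they approach those of the dynamics.

### 1.1 Spectral Uncertainty in Transfer Operator Learning

The posterior mean of GP-DMD is a regularized form of extended dynamic mode decomposition (EDMD) [2], and much is known about the spectra of such point estimates. Residual DMD (ResDMD) detects eigenvalues caused by the finite dictionary [3]. Kostic et al. [4] prove spectral rates for low-rank kernel estimators of self-adjoint compact Koopman operators. Closest to our question is the sampling pseudospectrum of Wormell [5]. For a fixed dictionary, it gives a sufficient condition under which sampling error preserves the number of eigenvalues inside a contour.

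Bayesian versions of DMD go back at least to [6], and matrix-normal inverse-Wishart Koopman models are also used in [7]. We are not aware of a limit theory for the spectra of their draws as the dictionary grows. Results on point estimates cannot supply one, since the effect found below occurs even when the point estimate is consistent.

### 1.2 Non-Hermitian Random Matrices

For a deterministic matrix plus noise with independent entries, Tao [8] and Bordenave and Capitaine [9] describe the outlying eigenvalues. Our threshold criterion and variance factor have counterparts in [9], where the deterministic part is bounded and its shifts have limiting singular value distributions. Bi-invariant noise is studied in [10, 11]. The spherical law that appears below is known for the centered complex induced spherical ensemble [12]. A posterior draw has dependent, heavy-tailed entries, and its center and scale are determined by the data and may be arbitrarily ill-conditioned.

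We borrow several ideas from this literature. Fyodorov and Khoruzhenko [13] express second moments of characteristic polynomials as one-dimensional integrals, and ask when these moments determine the eigenvalue density. Han and Song [14] develop a second-moment method for matrices with a variance profile. Exposing a determinant row by row is classical; see [15]. We exclude stray eigenvalues by the compactness method of Bordenave, Chafaï, and García-Zelada [16], and we compute fluctuations by Gaussian conditioning as in [17].

### 1.3 Contributions of this work

Our main result is Theorem 3.4. It identifies the limiting spectrum of a GP-DMD draw, the exact condition for its consistency, and the posterior law of its isolated real eigenvalues. It rests on three results that make no assumption on the dynamics or the sampling:

- a finite-sample formula for the posterior eigenvalue density (Theorem 3.1);
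- a computable threshold, sharp from both sides, for agreement between a draw and the mean (Theorem 3.2);
- a spherical law for large kernel dictionaries (Theorem 3.3).

Corollary 3.5 gives a modified prior that is consistent at every dictionary size.

Section 2 recalls the posterior, and Section 3 states and interprets the results. The proofs are given in Appendices A–D.

## 2 Problem Formulation

### 2.1 The Sparse Posterior

Let $(x_i,y_i)$, $i=1,\dots,N$, be transitions in $\mathbb X\subseteq\mathbb R^D$, with $N\ge3$. Let $\kappa$ be a strictly positive definite kernel with reproducing kernel Hilbert space $\mathbb H$ and feature map $\varphi$. The features of $M$ distinct pseudo-inputs $Z$ span the dictionary space $\mathbb H_M$. With the usual kernel matrices and $\tilde K_{ZZ}=K_{ZZ}+\sigma_Z^2I$, put

$$
\tilde C_{XX}=K_{ZX}K_{ZX}^\top+\sigma_Y^2\tilde K_{ZZ},\qquad
\tilde C_{YY}=K_{ZY}K_{ZY}^\top+\sigma_X^2\tilde K_{ZZ},\qquad
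C_{XY}=K_{ZX}K_{ZY}^\top ,
$$

$$
U_\kappa=\tilde C_{XX}^{-1}C_{XY},\qquad
\tilde C_{YY|X}=\tilde C_{YY}-C_{XY}^\top\tilde C_{XX}^{-1}C_{XY},\qquad
\tau=\sigma_X/\sigma_Y .
$$

Here $\sigma_Y^2,\sigma_X^2>0$ are the forward and backward residual variances. The term $\sigma_X^2\tilde K_{ZZ}$ comes from the inverse-Wishart prior, whose base kernel is $\tau^2\kappa$ plus inducing noise.

The posterior is given in [1, Section 3.3 and Appendix F.3]. The inverse of the output covariance $B$ is Wishart with $N+M+1$ degrees of freedom and scale $\sigma_Y^2\tilde C_{YY|X}^{-1}$. Given $B$, the Koopman matrix $U$ is Gaussian with mean $U_\kappa$ and

$$\operatorname{Cov}(U_{ik},U_{jl}\mid B)=\sigma_Y^2[\tilde C_{XX}^{-1}]_{ij}B_{kl}.$$

We write $\lambda_1,\dots,\lambda_M$ for the eigenvalues of $U$. Unless stated otherwise, probabilities and expectations refer to the posterior with the data fixed.

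### 2.2 Whitened Coordinates

Define

$$T=\tilde C_{XX}^{-1/2}C_{XY}\tilde C_{XX}^{-1/2},\qquad S=\tilde C_{XX}^{-1/2}\tilde C_{YY|X}\tilde C_{XX}^{-1/2}\succ0 .$$

Then $T$ is similar to $U_\kappa$, and

$$
\tilde C_{XX}^{1/2}U\tilde C_{XX}^{-1/2}\overset d=T+\Xi S^{1/2},\qquad \Xi=GW^{-1/2}. \tag{2.1}
$$

The matrix $G$ has independent standard real Gaussian entries, and $W$ is an independent standard Wishart matrix with $N+M+1$ degrees of freedom.

Two objects organize the results:

$$
p_z(t)=\det\big[(z-T)^*(z-T)+tS\big],\qquad
\theta(z)=\frac1N\|A(z)\|_F^2,\quad A(z)=S^{1/2}(z-T)^{-1}. \tag{2.2}
$$

At $t=0$, the polynomial $p_z$ equals $|\det(z-U_\kappa)|^2$. At $t=1$, it is the determinant of the regularized and whitened ResDMD matrix.

## 3 Posterior Spectra

### 3.1 The Eigenvalue Density

The eigenvalues of a draw are governed by an average of $p_z(t)$ between its EDMD and ResDMD endpoints. Set

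$$
P(z)=(N-1)\int_0^1(1-t)^{N-2}p_z(t)\,dt,\qquad \rho(z)=\frac1{4\pi}\Delta\ln P(z).
$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every data set, kernel, and dictionary. For $f\in C_c^2(\mathbb C)$ and $y>0$, with probability at least $1-e^{-y}$,*

$$
\Big|\sum_{j=1}^Mf(\lambda_j)-\int f\rho\,d^2z\Big|\le C\|\Delta f\|_{L^1}\big(\ln(2M)+y\big).
$$

The norm $\|\Delta f\|_{L^1}$ is invariant under dilation. Thus $\rho$ predicts smoothed eigenvalue counts at every location and scale, up to $O(\ln 2M)$ eigenvalues, without any sampling.

### 3.2 A Posterior Pseudospectrum

The set $\{\theta\ge1\}$ acts as a pseudospectrum whose level is fixed by the model.

**Theorem 3.2.** *Consider any sequence of data sets and dictionaries with $N\to\infty$. Let $\Omega\subset\mathbb C$ be a bounded open set containing no eigenvalue of $U_\kappa$, and let $a_N=\sup_\Omega\|A(z)\|^2$. The following conclusions hold with probability tending to one.*

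*(i) Suppose that $\limsup_N\sup_\Omega\theta<1$ and $a_N=o(N)$, and fix a compact set $\mathbb K\subset\Omega$. Then $U$ has no eigenvalue in $\mathbb K$, and each component of $\mathbb C\setminus\mathbb K$ contains equally many eigenvalues of $U$ and $U_\kappa$.*

*(ii) Suppose that $\liminf_N\inf_\Omega\theta>1$, $(1+a_N)\ln(2M)=o(N)$, and $\|S+T^\top T\|=O(1)$. Fix an open disk in $\Omega$. Then it contains at least $cN/(1+a_N)$ eigenvalues of $U$, where $c>0$ does not depend on $N$.*

In part (ii), the draws fill a region in which the mean has no eigenvalue at all. Some condition on $a_N$ is natural, since it prevents a single direction from dominating $\theta$.

### 3.3 Large Kernel Dictionaries

The data can move only a limited number of eigenvalues away from a universal configuration. To quantify this, let

$$\gamma_X(v)=\ln\det(I+K_{XX}/v),\qquad\gamma_Y(v)=\ln\det(I+K_{YY}/v),$$

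which are twice the information gains of Gaussian process regression [18]. Put

$$
\Gamma=\inf_{0<s\le1/2}\big\{Ns+\gamma_X(\sigma_Y^2)+\gamma_Y(s\sigma_X^2)\big\}.
$$

For $\alpha\in(0,\infty]$, define the probability measure

$$
d\mu_\alpha(z)=\Big(1+\frac1\alpha\Big)\frac{\tau^2}{\pi(\tau^2+|z|^2)^2}\,\mathbf 1_{\{|z|\le\tau\sqrt\alpha\}}\,d^2z .
$$

Under stereographic projection of $z/\tau$, this is the uniform law on a spherical cap.

**Theorem 3.3.** *For every data set, kernel, and dictionary, and for $f\in C^2_c(\mathbb C)$ and $y>0$, with probability at least $1-e^{-y}$,*

$$
\Big|\sum_{j=1}^Mf(\lambda_j)-M\int f\,d\mu_{M/N}\Big|\le C\|\Delta f\|_{L^1}\big(\Gamma+\ln(M+N)+y\big),
$$

*where $C$ is absolute. If $\mathbb X$ is compact, $\kappa$ is continuous, and $\kappa,\sigma_X,\sigma_Y$ are fixed, then $\Gamma=o(N)$ uniformly in the data. In this case, $M/N\to\alpha\in(0,\infty]$ implies $M^{-1}\sum_j\delta_{\lambda_j}\to\mu_\alpha$ weakly in probability.*

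In particular, the fraction of eigenvalues outside the unit disk tends to

$$\frac{(\tau^2-1/\alpha)_+}{1+\tau^2}.$$

Once $\alpha>\sigma_Y^2/\sigma_X^2$, a draw is unstable with probability tending to one, whatever the dynamics.

### 3.4 Consistency and Fluctuations

We now compare the posterior with the true Koopman operator $\mathcal Ug=\mathbb E[g(Y)\mid X=\cdot\,]$, under three assumptions.

- **(A1)** The set $\mathbb X$ is compact and infinite. The transitions are independent copies of a pair $(X,Y)$ whose marginals both equal $\pi$. For some $c,q>0$, every ball of radius $r\le1$ centered in $\mathbb X$ has $\pi$-measure at least $cr^q$. The operator $\mathcal U$ is compact on $L^2(\pi)$.
- **(A2)** The kernel and $\sigma_X,\sigma_Y$ are fixed, and $\sigma_Z=0$. The feature map is Hölder continuous, and $\mathbb H$ is dense in $L^2(\pi)$.
- **(A3)** The pseudo-inputs may depend on the data, and $\sup_{x\in\mathbb X}\operatorname{dist}(x,Z)\to0$ almost surely.

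These cover nondegenerate diffusions on compact manifolds with Matérn kernels. Reversibility is not required, and the eigenfunctions need not belong to $\mathbb H$.

**Theorem 3.4.** *Under (A1)–(A3), the following hold for almost every data sequence.*

*(i) The spectrum $\sigma(U_\kappa)$ converges to $\sigma(\mathcal U)$ in Hausdorff distance, however fast $M$ grows.*

*(ii) If $M/N\to\alpha\in[0,\infty)$, then in Hausdorff distance and in probability,*

$$
\sigma(U)\longrightarrow\sigma(\mathcal U)\cup\{z:|z|\le\tau\sqrt\alpha\}.
$$

*Eigenvalues outside the disk are recovered with their algebraic multiplicities.*

*(iii) We have $\sigma(U)\to\sigma(\mathcal U)$ in probability if and only if $M=o(N)$.*

*(iv) In the setting of (ii), let $\lambda$ be a real, algebraically simple eigenvalue of $\mathcal U$ with $\tau\sqrt\alpha<|\lambda|<1$. Choose real $\phi,\psi$ with $\mathcal U\phi=\lambda\phi$, $\mathcal U^*\psi=\lambda\psi$, and $\|\phi\|_{L^2}=\langle\psi,\phi\rangle_{L^2}=1$. Let $\hat\lambda$ and $\lambda_{\rm pst}$ be the eigenvalues of $U_\kappa$ and $U$ nearest to $\lambda$. Then*

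$$
\sqrt N(\lambda_{\rm pst}-\hat\lambda)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{(1-\lambda^2)\,\|\psi\|_{L^2}^2}{1-\tau^2\alpha/\lambda^2}\Big).
$$

Part (i) is a Galerkin convergence statement, included for contrast with (ii). In (iv), first-order perturbation theory gives only the numerator. The denominator sums the excursions of an eigenfunction through dictionary directions that the data have not resolved.

For example, take $\tau=1$ and $M=N/4$. Asymptotically, every eigenvalue of modulus below $1/2$ is hidden in the disk, and the variance at $\lambda=0.6$ is inflated by $36/11$. For $M=N$, the draws fill the whole unit disk.

### 3.5 A Trace-class Base Kernel

The disk arises because the base kernel $\tau^2\kappa$ represents a multiple of the identity on $\mathbb H$. Every unresolved direction then adds the same amount $\tau^2/(N|z|^2)$ to $\theta(z)$. Making these contributions summable removes the disk.

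**Corollary 3.5.** *Assume (A1)–(A3), and replace the base kernel by $\tau^2\langle\varphi(y),\mathcal Q\varphi(y')\rangle_{\mathbb H}$, where $\mathcal Q$ is positive, injective, and trace class. Then $U_\kappa$ is unchanged, and the conclusions of Theorem 3.4(ii) and (iv) hold with $\alpha$ replaced by $0$, however fast $M$ grows.*

One such base kernel is $\tau^2\int\kappa(y,x)\kappa(x,y')\,m(dx)$, for a probability measure $m$ of full support.

*Remark 3.6.* The base kernel in [1] is chosen so that the forward and backward models share one regularized second-moment matrix. The modified prior keeps conjugacy but gives up this symmetry.

## 4 Conclusion

The posterior mean of GP-DMD and its draws can have very different spectra. Enlarging the dictionary does not harm the consistency of the mean. In the draws, it produces a disk of spurious eigenvalues and widens the credible intervals of the genuine ones. The function $\theta$ detects this from matrices that the algorithm already computes, and a trace-class base kernel prevents it.

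Some limitations remain. When the residual variances are very small, $\Gamma$ can exceed $M$ at practical sample sizes. The density of Theorem 3.1 should then be used in place of the spherical law. Theorem 3.4 assumes independent transitions, fixed hyperparameters, and a compact Koopman operator, which excludes deterministic measure-preserving dynamics. Finally, part (iv) describes the posterior spread and makes no claim about frequentist coverage.

## References

[1] S. Boshoff, S. Klus, and S. Peitz. Bayesian transfer operators in reproducing kernel Hilbert spaces. arXiv:2509.22482.

[2] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. *J. Nonlinear Sci.* 25, 2015.

[3] M. J. Colbrook and A. Townsend. Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems. *Comm. Pure Appl. Math.* 77, 2024.

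[4] V. R. Kostic, K. Lounici, P. Novelli, and M. Pontil. Sharp spectral rates for Koopman operator learning. *NeurIPS*, 2023.

[5] C. Wormell. Sampling pseudospectrum for data-driven matrices. arXiv:2605.15234.

[6] N. Takeishi, Y. Kawahara, Y. Tabei, and T. Yairi. Bayesian dynamic mode decomposition. *IJCAI*, 2017.

[7] M. Selim, S. Bhat, and K. H. Johansson. MetaKoopman: Bayesian meta-learning of Koopman operators for modeling structured dynamics under distribution shifts. arXiv:2607.26345.

[8] T. Tao. Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Relat. Fields* 155, 2013.

[9] C. Bordenave and M. Capitaine. Outlier eigenvalues for deformed i.i.d. random matrices. *Comm. Pure Appl. Math.* 69, 2016.

[10] F. Benaych-Georges and J. Rochet. Outliers in the single ring theorem. *Probab. Theory Relat. Fields* 165, 2016.

[11] C.-W. Ho and P. Zhong. Deformed single ring theorems. arXiv:2210.11147.

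[12] J. Fischmann and P. J. Forrester. One-component plasma on a spherical annulus and a random matrix ensemble. *J. Stat. Mech.*, P10003, 2011.

[13] Y. V. Fyodorov and B. A. Khoruzhenko. On absolute moments of characteristic polynomials of a certain class of complex random matrices. *Comm. Math. Phys.* 273, 2007.

[14] Y. Han and Z. Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547.

[15] H. H. Nguyen and V. Vu. Random matrices: law of the determinant. *Ann. Probab.* 42, 2014.

[16] C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Relat. Fields* 182, 2022.

[17] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[18] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

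[19] A. P. Dawid. Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* 68, 1981.

[20] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[21] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## Appendix A: Determinants of Matrix-variate $t$ Variables

### A.1 Preliminaries

Write $\Xi\sim\mathcal T_{m\times n}(\nu)$ if $\Xi=GW^{-1/2}$, where $G$ is an $m\times n$ standard Gaussian matrix and $W$ is an independent $n\times n$ standard Wishart matrix with $\nu+n+1$ degrees of freedom. We assume $\nu\ge3$. In (2.1), $\nu=N$. The density of $\Xi$ is proportional to $\det(I+\Xi^\top\Xi)^{-(\nu+m+n+1)/2}$.

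We use three standard facts [19].

1. The law is invariant under left and right orthogonal multiplication, and every submatrix is matrix-variate $t$ with the same $\nu$.
2. A row has the law of $\sqrt{\zeta/\nu}\,g$, where $g$ is standard Gaussian and $\zeta=\nu/\chi^2_{\nu+2}$ is independent of $g$.
3. Given a row $x$, the remaining rows have the law of $\Xi'(I+x^\top x)^{1/2}$ with $\Xi'\sim\mathcal T_{(m-1)\times n}(\nu+1)$. This can be read off the density.

Let $\mathsf E_\nu$ denote integration over $t\in[0,1]$ against $(\nu-1)(1-t)^{\nu-2}$. Its moments are

$$c_k(\nu)=\mathsf E_\nu t^k=\frac{k!}{\nu(\nu+1)\cdots(\nu+k-1)}.$$

**Lemma A.1.** *For $D\in\mathbb C^{m\times m}$, $L\in\mathbb C^{n\times m}$, and $\Xi\sim\mathcal T_{m\times n}(\nu)$,*

$$\mathbb E|\det(D+\Xi L)|^2=\mathsf E_\nu\det(D^*D+tL^*L).$$

*Proof.* Apply the Cauchy–Binet formula to the product of $[I,\ \Xi]$ and $\binom DL$. This expresses the determinant as a linear combination of the square minors of $\Xi$. Distinct minors are orthogonal in $L^2$, as one sees by changing the sign of a row or column that belongs to only one of them. By fact 1 and the Bartlett decomposition, a $k\times k$ minor has second moment

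$$k!\prod_{i=0}^{k-1}\mathbb E\big(1/\chi^{2}_{\nu+k+1-i}\big)=c_k(\nu).$$

Its coefficient is, up to sign, a maximal minor of $\binom DL$ with $k$ rows from $L$. Applying Cauchy–Binet to $\det(D^*D+tL^*L)$ gives the same sum with $t^k$ in place of $c_k(\nu)$. ∎

**Lemma A.2.** *Let $Z\ge0$ be a polynomial of degree at most two in a Gaussian vector, with $\mathbb EZ=1$. Then $\mathbb EZ^{-1/8}\le1+C\operatorname{Var}Z$ for an absolute constant $C$.*

*Proof.* The Carbery–Wright inequality [20] gives $\mathbb P(Z\le\delta)\le C\delta^{1/2}$, so $\mathbb EZ^{-1/4}\le C$. Gaussian hypercontractivity gives $\|Z-1\|_4\le3\|Z-1\|_2$. For $y>0$,

$$y^{-1/8}\le1-\tfrac18(y-1)+C(y-1)^2(1+y^{-1/8}).$$

Take expectations at $y=Z$ and apply the Cauchy–Schwarz inequality. ∎

### A.2 Concentration

The next proof exposes one row at a time, always choosing a row with little influence on the conditional second moment.

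**Proposition A.3.** *In Lemma A.1, suppose that $L$ has rank $m$, and let $P$ denote the second moment. Then, for an absolute constant $C$,*

$$\mathbb E\big(|\det(D+\Xi L)|^2/P\big)^{-1/8}\le(2m)^C .$$

*Proof.* Right multiplication by $(L^*L)^{-1/2}$ leaves the ratio unchanged, so assume $L^*L=I$. Put

$$p(t)=\det(D^*D+t),\qquad R=(D^*D+t)^{-1},\qquad\tilde R=(DD^*+t)^{-1},\qquad\langle h\rangle=P^{-1}\mathsf E_{\nu+1}[p\,h].$$

We have $c_k(\nu+1)\le c_k(\nu)$ and $p'=p\operatorname{Tr}R$. Hence, using integration by parts for the second claim,

$$\langle1\rangle\le1,\qquad\langle\operatorname{Tr}R\rangle=\nu\big(1-p(0)/P\big)\le\nu.\tag{A.1}$$

*Step 1: exposing a row.* Let $d_i$ and $x$ be the $i$th rows of $D$ and $\Xi$, and let $D_{-i}$ consist of the other rows of $D$. The row $r=d_i+xL$ is almost surely nonzero. Let the columns of $V$ be an orthonormal basis of $\ker r$. Given $x$, fact 3 yields

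$$|\det(D+\Xi L)|^2\overset d=\|r\|^2\,|\det(D_{-i}V+\Xi'L')|^2,\qquad L'=(I+x^\top x)^{1/2}LV.\tag{A.2}$$

Since $xLV=-d_iV$, we have $L'^*L'=V^*(I+d_i^*d_i)V$. Moreover, $\|r\|^2\det(V^*HV)=r\operatorname{adj}(H)r^*$ for any matrix $H$. Lemma A.1 therefore gives

$$Z:=P^{-1}\,\mathbb E\big[|\det(D+\Xi L)|^2\mid x\big]=rQ_ir^*,$$

where

$$Q_i=P^{-1}\mathsf E_{\nu+1}\operatorname{adj}\big(D^*D+t-(1-t)d_i^*d_i\big)\succeq0 .$$

By the Sherman–Morrison formula and the identity $d_iRd_i^*=1-t\tilde R_{ii}$,

$$Q_i=\big\langle w_iR+(1-t)Rd_i^*d_iR\big\rangle,\qquad w_i=1-(1-t)d_iRd_i^*=t+t(1-t)\tilde R_{ii}.$$

In particular, $Q_id_i^*=\langle R\rangle d_i^*$.

*Step 2: choosing the row.* Write $Q_i=\langle tR\rangle+Q_i'$. We use (A.1), the equality $\|\tilde R\|_F=\|R\|_F$, and the identity $tR^2+RD^*DR=R$. The Cauchy–Schwarz and Minkowski inequalities give

$$\|\langle tR\rangle\|_F^2\le\nu,\qquad \sum_i\|Q_id_i^*\|^2\le\langle\operatorname{Tr}RD^*DR\rangle\le\nu,$$

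$$\Big(\sum_i\|Q_i'\|_F^2\Big)^{1/2}\le\Big\langle t\|\tilde R\|_F\|R\|_F+\sum_i\|Rd_i^*\|^2\Big\rangle=\langle\operatorname{Tr}R\rangle\le\nu .$$

Averaging over $i$ shows that some row satisfies

$$v:=\frac{\|Q_i\|_F^2}{\nu^2}+\frac{\|Q_id_i^*\|^2}{\nu}\le\frac4m+\frac2\nu .$$

We expose this row.

*Step 3: the cost of one row.* Write $x=\sqrt{\zeta/\nu}\,g$. The variable $\zeta$ satisfies $\mathbb E\zeta=1$, $\mathbb E\zeta^{-1}=1+2/\nu$, and $\mathbb E\zeta^{\pm2}\le4$. Because $\mathbb EZ=1$,

$$Z_0:=\mathbb E[Z\mid\zeta]=1-b+b\zeta,\qquad b=\operatorname{Tr}Q_i/\nu\in[0,1].$$

Thus $Z_0\ge\min(1,\zeta)$. The variance formula for Gaussian quadratic forms gives $\operatorname{Var}(Z\mid\zeta)\le4v\max(\zeta,\zeta^2)$. Applying Lemma A.2 conditionally to $Z/Z_0$ yields

$$\mathbb E[Z^{-1/8}\mid\zeta]\le Z_0^{-1/8}+Cv(\zeta^2+\zeta^{-2}).$$

By convexity, $\mathbb EZ_0^{-1/8}\le1-b+b\,\mathbb E\zeta^{-1/8}\le1+2/\nu$. Hence $\mathbb EZ^{-1/8}\le1+C/m+C/\nu$.

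*Step 4: induction.* By (A.2), the normalized squared determinant is $Z$ times a conditional ratio of the same kind, with parameters $(m-1,\nu+1)$. That ratio equals one when $m=1$. Induction bounds the required moment by

$$\prod_{j=1}^m\Big(1+\frac Cj+\frac C{\nu+m-j}\Big)\le(2m)^{C'}.\qquad∎$$

### A.3 Proof of Theorem 3.1

Take $D=z-T$ and $L=-S^{1/2}$. Lemma A.1 gives $P(z)=\mathbb E|\det(z-U)|^2$. Let $\delta(z)=\ln|\det(z-U)|^2-\ln P(z)$. Since $\mathbb Ee^{\delta(z)}=1$, Proposition A.3 yields

$$\mathbb Ee^{|\delta(z)|/8}\le1+(2M)^C .$$

The difference in the theorem equals $(4\pi)^{-1}\int\delta\,\Delta f\,d^2z$. Apply Jensen's inequality with the probability density $|\Delta f|/\|\Delta f\|_{L^1}$, and then Markov's inequality. ∎

## Appendix B: The Threshold

### B.1 Below the Threshold

Random holomorphic functions carry the topology of locally uniform convergence. By the mean value inequality and Montel's theorem, a sequence with locally uniformly bounded second moments is tight.

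**Lemma B.1.** *Let $A_N:\Omega\to\mathbb C^{M\times M}$ be holomorphic, with $\|A_N(z)\|_F^2\le\vartheta N$ for some $\vartheta\in(0,1)$. Then*

$$F_N(z,w)=\det\big(I-w\,\Xi A_N(z)\big)$$

*is tight on $\Omega\times\{|w|^2<1/\vartheta\}$. If also $\sup_\Omega\|A_N\|^2=o(N)$, then every limit in law is almost surely free of zeros.*

*Proof.* We have $c_k(N)\le k!/N^k$. The $k$th elementary symmetric function of nonnegative numbers is at most the $k$th power of their sum divided by $k!$. Lemma A.1 thus gives $\mathbb E|F_N|^2\le(1-\vartheta|w|^2)^{-1}$, which proves tightness.

*Step 1: the Wishart factor.* Fix $z$ and put $H=W^{-1/2}A_N(z)$, so that $\Xi A_N=GH$. The compression of $W^{-1}$ to a fixed real subspace of dimension $d$ is inverse Wishart with $N+d+1$ degrees of freedom.

Apply this with $d=1$ to the real and imaginary parts of the columns of $A_N$. It shows that $\|H\|_F^2$ is $\|A_N\|_F^2/N$ times a convex combination of variables distributed as $N/\chi^2_{N+2}$. Hence

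$$\|H\|_F^2-\|A_N\|_F^2/N\to0\quad\text{in every }L^k.\tag{B.1}$$

Let $s_i$ and $u_i$ be the singular values and left singular vectors of $A_N$. The inverse-Wishart second moments for $d\le4$ give $\mathbb E|Nu_i^*W^{-1}u_j-\delta_{ij}|^2\le C/N$. Consequently,

$$\mathbb E\|H\|^4\le\sum_{i,j}s_i^2s_j^2\,\mathbb E|u_i^*W^{-1}u_j|^2\le C\,\frac{\|A_N\|^2+1}{N}\to0.\tag{B.2}$$

Both limits are uniform in $z$.

*Step 2: traces.* Let $h_k(z)=\operatorname{Tr}(GH)^k$, and expand $\mathbb E[|h_k|^2\mid W]$ by Wick's formula. Label the $2k$ factors $G$ by two copies of $\mathbb Z/k\mathbb Z$, and let $\varsigma$ be the cyclic shift on both copies.

A pairing $\varpi$ identifies the row indices of the factors $H,\bar H$ according to $\varpi$, and their column indices according to $\varsigma^{-1}\varpi\varsigma$. These two pairings form cycles of even length. A cycle of length $2l$ contributes a trace of modulus at most $\|H\|_F^2\|H\|^{2l-2}$.

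All cycles have length two exactly when $\varpi$ commutes with $\varsigma$. There are at most $k+1$ such pairings: $k$ exchange the two copies, and at most one rotates each copy by half a turn. Therefore

$$\mathbb E[|h_k|^2\mid W]\le(k+1)\|H\|_F^{2k}+(2k-1)!!\,\|H\|^2\|H\|_F^{2k-2}.$$

By (B.1) and (B.2), $\limsup_N\sup_\Omega\mathbb E|h_k|^2\le(k+1)\vartheta^k$.

*Step 3: the limit.* Pass to a subsequence along which $(F_N,h_1,h_2,\dots)$ converges jointly in law to $(F,h_1^\infty,h_2^\infty,\dots)$. Fatou's lemma and the mean value inequality give

$$\mathbb E\sup_{\mathbb K}|h_k^\infty|^2\le C_{\mathbb K}(k+1)\vartheta^k$$

on compact sets $\mathbb K\subset\Omega$. Thus $\sum_kh_k^\infty(z)w^k/k$ almost surely converges locally uniformly on $\Omega\times\{|w|^2<1/\vartheta\}$.

Newton's identities express each Taylor coefficient of $F_N$ in $w$ as a fixed polynomial in finitely many $h_k$. They pass to the limit, so

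$$F=\exp\Big(-\sum_{k\ge1}h_k^\infty w^k/k\Big),$$

which has no zeros. ∎

*Proof of Theorem 3.2(i).* We have

$$\det(z-T-w\,\Xi S^{1/2})=F_N(z,w)\det(z-T).$$

By Lemma B.1, with probability tending to one this does not vanish on $\mathbb K\times[0,1]$. The eigenvalues then move continuously from those of $U_\kappa$ at $w=0$ to those of $U$ at $w=1$ without meeting $\mathbb K$. ∎

### B.2 Above the Threshold

*Proof of Theorem 3.2(ii).* Write $D=z-T$ and $\Pi=D^*D+tS$. By assumption, $\|\Pi\|\le C$ for $z\in\Omega$ and $0<t\le1$. Differentiation gives

$$\partial_z\partial_{\bar z}\ln p_z(t)=\operatorname{Tr}\big[\Pi^{-1}(I-D\Pi^{-1}D^*)\big].$$

The matrix $I-D\Pi^{-1}D^*$ is positive semidefinite. Its trace is $t\,\omega(t)$, where

$$\omega(t)=\frac{p_z'(t)}{p_z(t)}=\operatorname{Tr}\big[A^*A(I+tA^*A)^{-1}\big].$$

Let $\mathsf E^z$ denote averaging over $t$ with density proportional to $(1-t)^{N-2}p_z(t)$. The Cauchy–Schwarz inequality gives $\Delta\ln P\ge\mathsf E^z\Delta\ln p_z(t)$. Hence $\rho(z)\ge c\,\mathsf E^z[t\,\omega(t)]$.

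Choose $\eta>0$ with $\theta\ge1+\eta$ on $\Omega$ for large $N$, and set $s=\eta/(1+\eta+a_N)$. For $t\le s$,

$$\omega(t)\ge\frac{N(1+\eta)}{1+ta_N}\ge\frac N{1-t}.$$

The density of $\mathsf E^z$ is therefore increasing on $[0,s]$, so $[s/2,1]$ has mass at least $1/2$. Since $t\,\omega(t)$ is increasing, $\rho\ge cNs/4$ on $\Omega$.

Apply Theorem 3.1 to a fixed nonzero bump function $0\le f\le1$ supported in the disk, with $y=\sqrt{Ns}$. The error is $o(Ns)$, and the claim follows. ∎

## Appendix C: The Spherical Law

*Proof of Theorem 3.3.* A change of dictionary basis leaves $p_z$ unchanged. We may therefore replace $\tilde K_{ZZ}$ by $I$, and $K_{ZX},K_{ZY}$ by $\Psi_X=\tilde K_{ZZ}^{-1/2}K_{ZX}$ and $\Psi_Y=\tilde K_{ZZ}^{-1/2}K_{ZY}$. The Nyström inequality $\Psi_X^\top\Psi_X\preceq K_{XX}$ gives

$$\ln\det(I+\Psi_X\Psi_X^\top/v)\le\gamma_X(v),$$

and likewise for $Y$.

*Step 1: removing the data.* Put $q_z(t)=|z|^2+\tau^2t$. We claim that for $0<t\le1$,

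$$|\ln p_z(t)-M\ln q_z(t)|\le2\gamma_X(\sigma_Y^2)+2\gamma_Y(t\sigma_X^2).\tag{C.1}$$

We have $p_z(t)=\det H_t/\det\tilde C_{XX}$, where

$$H_t=(z-U_\kappa)^*\tilde C_{XX}(z-U_\kappa)+t\,\tilde C_{YY|X},\qquad 0\le\ln\det(\tilde C_{XX}/\sigma_Y^2)\le\gamma_X(\sigma_Y^2).$$

Moreover, $\tilde C_{YY|X}\succeq\sigma_X^2I$ and

$$H_1=(z\Psi_X^\top-\Psi_Y^\top)^*(z\Psi_X^\top-\Psi_Y^\top)+\sigma_Y^2q_z(1)I.$$

It follows that

$$H_t\preceq H_1-(1-t)\sigma_X^2I\preceq\sigma_Y^2q_z(t)\Big(I+\frac{2\Psi_X\Psi_X^\top}{\sigma_Y^2}+\frac{2\Psi_Y\Psi_Y^\top}{t\sigma_X^2}\Big).$$

Subadditivity of $\ln\det(I+\cdot)$ on positive semidefinite matrices proves the upper bound in (C.1).

For the lower bound, let $b=\tau\sqrt t$, and let $\hat\lambda_j$ be the eigenvalues of $U_\kappa$. We use the Weyl and Horn inequalities [21, Section 3.3]. They state that eigenvalue moduli are log-majorized by singular values, and that the singular values of a product are weakly log-majorized by the products of the singular values. Since $H_t\succeq\sigma_Y^2[(z-U_\kappa)^*(z-U_\kappa)+b^2]$,

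$$\ln\det(H_t/\sigma_Y^2)\ge\sum_j\ln(|z-\hat\lambda_j|^2+b^2)\ge M\ln q_z(t)-2\sum_j\ln(1+|\hat\lambda_j|/b).$$

As $U_\kappa=\tilde C_{XX}^{-1}\Psi_X\Psi_Y^\top$, the same inequalities and $(1+uv)^2\le(1+u^2)(1+v^2)$ give

$$2\sum_j\ln\Big(1+\frac{|\hat\lambda_j|}b\Big)\le2\sum_j\ln\Big(1+\frac{s_j(\Psi_X)}{\sigma_Y}\cdot\frac{s_j(\Psi_Y)}{\sqrt t\,\sigma_X}\Big)\le\gamma_X(\sigma_Y^2)+\gamma_Y(t\sigma_X^2).$$

This proves (C.1).

*Step 2: integrating over $t$.* Under $\mathsf E_N$, the conditional law of $t$ given $t>s$ is the law of $s+(1-s)t$. Hence every nonnegative increasing function $p$ satisfies

$$(1-s)^{N-1}\,\mathsf E_Np(t\vee s)\le\mathsf E_Np(t)\le\mathsf E_Np(t\vee s).$$

Apply this to $p_z$ and $q_z^M$, use (C.1), and optimize over $s\le1/2$. This gives $|\ln P(z)-\ln\mathsf E_Nq_z^M|\le2\Gamma$.

Next, if $p$ is a polynomial of degree at most $M$ with nonnegative coefficients, then

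$$\max_{[0,1]}(1-t)^Np(t)\le\mathsf E_Np\le(N+M+1)^2\max_{[0,1]}(1-t)^Np(t).$$

The first inequality follows from monotonicity. The second follows from

$$c_k(N)=\frac{(N+k)(N+k+1)}N\int_0^1t^k(1-t)^N\,dt .$$

Therefore, uniformly in $z$,

$$|\ln P(z)-V(z)|\le2\Gamma+2\ln(N+M+1),\qquad V(z)=\max_{0\le t<1}\big[M\ln q_z(t)+N\ln(1-t)\big].$$

*Step 3: the limiting potential.* The maximum is attained at

$$t=\frac{(M\tau^2-N|z|^2)_+}{(M+N)\tau^2}.$$

Thus $V=(M+N)\ln(\tau^2+|z|^2)+\mathrm{const}$ on $\{|z|^2\le\tau^2M/N\}$, and $V=M\ln|z|^2$ outside. The two pieces join with continuous first derivatives, so $\Delta V=4\pi M\mu_{M/N}$. Integration by parts and Theorem 3.1 give the stated bound.

*Step 4: the size of $\Gamma$.* Suppose that $\mathbb X$ is compact and $\kappa$ is continuous. Cover $\varphi(\mathbb X)$ by $n_\delta$ balls of radius $\delta$, and project the features onto the span of the centers. This splits any $N\times N$ kernel matrix into two positive semidefinite parts, one of rank at most $n_\delta$ and one of trace at most $N\delta^2$. Hence

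$$\gamma_X(v),\ \gamma_Y(v)\le n_\delta\ln\big(1+N\|\kappa\|_\infty/v\big)+N\delta^2/v.$$

Divide by $N$ and let $N\to\infty$, then $\delta\to0$, then $s\to0$. This shows that $\Gamma=o(N)$. The empirical measures then converge vaguely in probability to the probability measure $\mu_\alpha$, and therefore weakly. ∎

## Appendix D: Large-sample Behavior

Assume (A1)–(A3), and let $\beta$ be the Hölder exponent of $\varphi$. Put

$$\varepsilon=\sigma_Y^2/N,\qquad\|f\|_\varepsilon^2=\|f\|_{L^2}^2+\varepsilon\|f\|_{\mathbb H}^2.$$

Let $f'$ be the $\mathbb H$-orthogonal projection of $f$ onto the features of a $\delta$-net of $\mathbb X$. Then $f-f'$ vanishes on the net, so

$$\|f-f'\|_\infty\le C\delta^\beta\|f\|_{\mathbb H}.\tag{D.1}$$

### D.1 The Posterior Mean

**Lemma D.1.** *For almost every data sequence, there are contractions $J:\mathbb R^M\to L^2(\pi)$ such that $JJ^*\to I$ strongly and, in operator norm,*

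$$T=J^*\mathcal UJ+o(1),\qquad S+T^\top T=J^*J+\tau^2(I-J^*J)+o(1).$$

*Moreover, $\|T\|_F^2=o(N)$ and $\operatorname{Tr}S=\tau^2M+o(N)$.*

*Proof.* Averaging over a ball of radius $r$ gives $f(x)^2\le C(r^{-q}\|f\|_{L^2}^2+r^{2\beta}\|f\|_{\mathbb H}^2)$. With $r=N^{-1/(q+2\beta)}$, we obtain

$$\|f\|_\infty^2\le L_N\|f\|_\varepsilon^2,\qquad L_N=CN^{q/(q+2\beta)}.\tag{D.2}$$

We first show that, almost surely,

$$\sup_{\|f\|_\varepsilon,\|g\|_\varepsilon\le1}\Big|\frac1N\sum_if(x_i)g(y_i)-\langle f,\mathcal Ug\rangle_{L^2}\Big|\to0.\tag{D.3}$$

The same argument covers the pairs $(x_i,x_i)$ and $(y_i,y_i)$, with the identity in place of $\mathcal U$.

Take a deterministic $N^{-1/\beta}$-net of polynomial cardinality $d$. Let $v(x)\in\mathbb R^d$ collect a $\|\cdot\|_\varepsilon$-orthonormal basis of the span of its features. By (D.2), the matrices $v(x_i)v(y_i)^\top$ have norm at most $L_N$. Their two matrix second moments under the sampling law also have norm at most $L_N$.

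The matrix Bernstein inequality [22, Theorem 1.6] then bounds the probability that their average deviates from its mean by $\delta\le1$ by $2d\exp(-cN\delta^2/L_N)$. This is summable in $N$, which proves (D.3) on the span. By (D.1), projection onto the span changes $f$ uniformly by at most $CN^{-1/2}\|f\|_\varepsilon$. Hence (D.3) holds on all of $\mathbb H$.

For $w\in\mathbb R^M$, let $f_w\in\mathbb H_M$ have the coefficient vector $(\tilde C_{XX}/N)^{-1/2}w$. Define $E_X$ and $E_Y$ by $w^\top E_Xw=N^{-1}\sum_if_w(x_i)^2$ and $w^\top E_Yw=N^{-1}\sum_if_w(y_i)^2$. Then

$$\|w\|^2=w^\top E_Xw+\varepsilon\|f_w\|_{\mathbb H}^2,\qquad w^\top Tw'=\frac1N\sum_if_w(x_i)f_{w'}(y_i),$$

$$S+T^\top T=E_Y+\tau^2(I-E_X),\qquad T^\top T\preceq E_Y.\tag{D.4}$$

By (D.3), the map $w\mapsto f_w$ becomes an isometry onto $(\mathbb H_M,\|\cdot\|_\varepsilon)$ after composition with a matrix $I+o(1)$. Let $J$ be this isometry followed by the inclusion into $L^2(\pi)$. Then $T=J^*\mathcal UJ+o(1)$, and both $E_X$ and $E_Y$ equal $J^*J+o(1)$. By (D.2), their traces are at most $(1+o(1))L_N=o(N)$. Together with (D.4), this proves all the matrix estimates.

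Finally, for $h\in\mathbb H$,

$$\langle h,(I-JJ^*)h\rangle_{L^2}=\min_{f\in\mathbb H_M}\big(\|h-f\|_{L^2}^2+\varepsilon\|f\|_{\mathbb H}^2\big)\to0$$

by (D.1) and (A3). Since $\mathbb H$ is dense and $0\preceq I-JJ^*\preceq I$, strong convergence follows. ∎

### D.2 The Limiting Spectrum

*Proof of Theorem 3.4(i)–(iii).* Compactness of $\mathcal U$ gives $\mathcal UJJ^*\to\mathcal U$ in norm. The operators $\mathcal UJJ^*$ and $J^*\mathcal UJ$ have the same nonzero eigenvalues with the same multiplicities, and

$$(z-J^*\mathcal UJ)^{-1}=z^{-1}\big[I+J^*(z-\mathcal UJJ^*)^{-1}\mathcal UJ\big].$$

Note that $0\in\sigma(\mathcal U)$. The resolvents on the left are thus eventually bounded on compact subsets of $\mathbb C\setminus\sigma(\mathcal U)$. An $o(1)$ perturbation preserves these bounds and the eigenvalue counts inside fixed contours in this set. Hence the resolvents of $T$ are bounded there too, and $T$ recovers each nonzero eigenvalue of $\mathcal U$ with its multiplicity. Since $M\to\infty$, some eigenvalues of $T$ also approach zero. This proves (i).

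On the same compact sets,

$$A(z)=z^{-1}S^{1/2}+z^{-1}S^{1/2}T(z-T)^{-1}.$$

By Lemma D.1, $\|A(z)\|=O(1)$, and the last term has Frobenius norm $o(\sqrt N)$. If $M/N\to\alpha<\infty$, it follows that, uniformly,

$$\theta(z)\to\tau^2\alpha/|z|^2.\tag{D.5}$$

Apply Theorem 3.2(i) to the annulus $\tau\sqrt\alpha+\delta\le|z|\le\tau\sqrt\alpha+2$ with the open $\delta$-neighborhood of $\sigma(\mathcal U)$ removed. As $\delta>0$ is arbitrary, this excludes eigenvalues away from the stated limit and gives the multiplicities outside the disk. For $\alpha>0$, Theorem 3.3 shows that the disk is filled. For $\alpha=0$, the origin is approached because $M\to\infty$. This proves (ii), and sufficiency in (iii).

If $M/N\not\to0$, then $M/N\to\alpha\in(0,\infty]$ along a subsequence. By Theorem 3.3, the eigenvalues fill a disk along this subsequence, whereas $\sigma(\mathcal U)$ is countable and closed. This proves necessity. ∎

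### D.3 Fluctuations

*Proof of Theorem 3.4(iv).*

*Step 1: an equation for the eigenvalue.* For large $N$, the eigenvalue $\hat\lambda$ is simple and real. Write its spectral projection as $u\ell^\top$, with $\ell^\top u=1$. By Lemma D.1,

$$(T-\lambda)J^*\phi\to0,\qquad(T^\top-\lambda)J^*\psi\to0.$$

The resolvent of $T$ is bounded on a small circle around $\lambda$. The contour formula for the projection therefore allows the normalization $u=J^*\phi+o(1)$, $\ell=J^*\psi+o(1)$. Lemma D.1 then gives

$$\|\ell\|\to\|\psi\|_{L^2},\qquad u^\top Su\to1-\lambda^2 .$$

Put $T_0=T-\hat\lambda u\ell^\top$ and $A_0(z)=S^{1/2}(z-T_0)^{-1}$. The resolvent of $T_0$ is bounded on the circle and holomorphic inside it, so it is bounded on a disk $\Omega$ around $\lambda$. The proof of (D.5) applies to $A_0$, so Lemma B.1 applies as well. Since $T_0u=0$,

$$\frac{\|A_0(\lambda)\|_F^2}N\to\vartheta_0:=\frac{\tau^2\alpha}{\lambda^2}<1,\qquad\|A_0(\lambda)u\|\to b:=\frac{\sqrt{1-\lambda^2}}{|\lambda|}.$$

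Define

$$\Phi_N(z,w)=\sqrt N\,\ell^\top\big[(I-w\,\Xi A_0(z))^{-1}-I\big]u .$$

By part (ii), $\lambda_{\rm pst}\to\lambda$ in probability. We have $\ell^\top(z-T_0)^{-1}=\ell^\top/z$. The matrix determinant lemma therefore shows that, with probability tending to one,

$$\sqrt N(\lambda_{\rm pst}-\hat\lambda)=\hat\lambda\,\Phi_N(\lambda_{\rm pst},1).\tag{D.6}$$

*Step 2: tightness.* Let $F_N$ and $F_N^\delta$ be the determinants of Lemma B.1 for $A_0$ and for $A_0+\delta\sqrt NA_0u\ell^\top$. For a small fixed $\delta>0$, both families satisfy the Frobenius norm condition of that lemma, so both determinants are tight. The limits of $F_N$ have no zeros. The matrix determinant lemma gives

$$\Phi_N=(1-F_N^\delta/F_N)/\delta .$$

Hence, outside events of vanishing probability, $\Phi_N$ is a tight sequence of holomorphic functions on a neighborhood of $\{\lambda\}\times\{|w|\le1\}$. We may thus replace $\lambda_{\rm pst}$ by $\lambda$ on the right of (D.6). It remains to find the joint limit of the Taylor coefficients of $\Phi_N(\lambda,\cdot)$.

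*Step 3: the coefficients.* Let $H=W^{-1/2}A_0(\lambda)$, which is real. Set $v_0=u$, $m_k=Hv_{k-1}$, and $v_k=Gm_k$. The $k$th coefficient is $\sqrt N\ell^\top v_k$.

Apply Gram–Schmidt orthonormalization to $m_1,m_2,\dots$ to obtain $e_1,e_2,\dots$. If a step is degenerate, choose an orthogonal unit vector by a fixed measurable rule. Each $e_k$ is determined by $W$ and $Ge_1,\dots,Ge_{k-1}$. Therefore the vectors $g_k=Ge_k$ are independent standard Gaussians, independent of $W$, and

$$v_k=\sum_{j\le k}\langle m_k,e_j\rangle g_j,\qquad m_{k+1}=\sum_{j\le k}\langle m_k,e_j\rangle Hg_j .$$

We have $N\|Hu\|^2\overset d=\|A_0(\lambda)u\|^2N/\chi^2_{N+2}$. Together with (B.1) and (B.2), this gives, in probability,

$$N\|Hu\|^2\to b^2,\qquad\langle Hg_i,Hg_j\rangle\to\vartheta_0\delta_{ij},\qquad\langle\sqrt NHu,Hg_j\rangle\to0 .$$

We claim that $\sqrt N\langle m_k,e_j\rangle\to b\,\vartheta_0^{(k-1)/2}\delta_{jk}$ for $j\le k$. This holds for $k=1$. If it holds up to $k$, then

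$$\sqrt Nm_{j+1}=b\,\vartheta_0^{(j-1)/2}Hg_j+o_{\mathbb P}(1)\qquad(j\le k).$$

The Gram matrix of $\sqrt Nm_1,\dots,\sqrt Nm_{k+1}$ then tends to $\operatorname{diag}(b^2\vartheta_0^{j-1})$. For $\vartheta_0>0$, the claim for $k+1$ follows from continuity of the Cholesky factor. For $\vartheta_0=0$, it follows from $\sqrt N\|m_{k+1}\|\to0$.

Consequently,

$$\sqrt N\ell^\top v_k=b\,\vartheta_0^{(k-1)/2}\,\ell^\top g_k+o_{\mathbb P}(1).$$

The coefficients converge jointly to independent centered Gaussians with variances $b^2\vartheta_0^{k-1}\|\psi\|_{L^2}^2$. By Step 2, $\Phi_N(\lambda,1)$ converges in law to their sum. Equation (D.6) gives the limiting variance $\lambda^2b^2\|\psi\|_{L^2}^2/(1-\vartheta_0)$, as stated. ∎

### D.4 The Modified Prior

*Proof of Corollary 3.5.* The base kernel enters the posterior only through $\tilde C_{YY}$. Hence $T$ and $U_\kappa$ are unchanged, and (2.1) still holds. In (D.4), the term $\tau^2(I-E_X)$ is replaced by $\tau^2E_{\mathcal Q}$, where

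$$w^\top E_{\mathcal Q}w=\varepsilon\langle f_w,\mathcal Qf_w\rangle_{\mathbb H}.$$

The map $w\mapsto\sqrt\varepsilon f_w$ is a contraction into $\mathbb H$ with Gram matrix $I-E_X$. Therefore

$$0\prec E_{\mathcal Q}\preceq\|\mathcal Q\|(I-E_X),\qquad\operatorname{Tr}E_{\mathcal Q}\le\operatorname{Tr}\mathcal Q .$$

It follows that $\|S\|=O(1)$ and $\operatorname{Tr}S=o(N)$ for any growth of $M$, so (D.5) becomes $\theta\to0$. Since $u^\top(I-E_X)u\to0$, we still have $u^\top Su\to1-\lambda^2$. The arguments of Appendices D.2 and D.3 for $\alpha=0$ now apply unchanged. ∎
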